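# Sound Plan Projection with Guaranteed Precision and Nearly Optimal Affine-Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction-based planner needs plan projections that are correct, precise and small. The Correctness Theorem of Ha and Haddawy supplies correctness for rules that represent projected worlds by affine-trees. For $H$ actions with $n$ branches and effects of size $k$, their tightest closed rule builds up to $(nk)^H$ leaves. Their cheaper rule builds $n^H$ leaves and has no precision guarantee. We give a randomized rule whose output, with high probability, contains the world produced by the tightest rule and lies within $\varepsilon$ of it for all utility functions at once. Its size is governed by the imprecision of the actions. For point probabilities, the growth factor per action is $k\cdot\mathrm{poly}(H,\log nk,1/\varepsilon)$. For deterministic effects and intervals of total width $O(1/H)$, the size does not depend on $H$. We also prove that some plans require $(k/\mathrm{poly}(H\log k))^H$ leaves in every affine-tree of precision $\varepsilon$, so the exponent of $k$ is optimal.

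## 1 INTRODUCTION

A decision-theoretic planner searches for a plan of high expected utility. Abstraction lets it examine many plans together. It projects an abstract plan to a set of probability distributions, computes an interval of expected utilities, and discards the plan if that interval is dominated.

A projection rule for such a planner should meet three requirements. It should be *correct*, meaning that the computed set contains the true one, for otherwise an optimal plan may be discarded. It should be *precise*, for otherwise few plans can be discarded. And its output should be *small*.

Our starting point is the work of Ha and Haddawy [11], who generalized the belief functions of Chrisman [3] and the interval mass assignments of Doan [7] to *affine-trees*. Two of their rules, PR2 and PR3, map affine-trees to affine-trees. Applied along a plan $\pi$ from a world $w$, their Correctness Theorem gives
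$$T_3(\pi,w)\supseteq T_2(\pi,w)\supseteq \pi(w).$$
The tree $T_3$ is smaller than $T_2$, but it can be almost vacuous after two actions. Both trees grow exponentially with the length of the plan, even when the actions are nearly precise.

We strengthen this theorem with a fourth rule, which is correct and has any prescribed precision relative to PR2. The rule samples a bounded number of branches at each node, and it repairs the sampling error with one extra branch that leads to total ignorance. It pays for the imprecision of an action, and only logarithmically for the number of its branches. We then show that the leading factor in its size is unavoidable for every rule that outputs affine-trees.

Section 2 recalls affine-trees and proves the sampling lemma. Section 3 describes actions and two measures of their imprecision. The new rule and its guarantee (Theorem 1) are in Section 4, and the lower bound (Theorem 2) is in Section 5. Section 6 discusses related work and open problems.

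**Terminology and Notation.** The state space $\Omega$ has $N$ elements. A *world* is a nonempty set of distributions on $\Omega$, and $\mathbf{CH}$ denotes convex hull. A state is identified with its point mass. Intervals are closed, $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. For compact worlds we write
$$h_w(f)=\max_{P\in w}\sum_s P(s)f(s),\qquad \operatorname{dist}(w,w')=\max_{f:\Omega\to[0,1]}|h_w(f)-h_{w'}(f)|.$$
If $\operatorname{dist}(w,w')\le\varepsilon$, then for every utility function with values in $[0,1]$ both endpoints of the expected utility intervals agree to within $\varepsilon$. For compact convex worlds, $w\subseteq w'$ if and only if $h_w\le h_{w'}$ on $[0,1]^\Omega$. Constants hidden by $O(\cdot)$ are absolute.

## 2 AFFINE-TREES AND CAPPED TREES

### 2.1 BASIC DEFINITIONS

An *affine-star* has branches carrying intervals $[l_i,u_i]\subseteq[0,1]$, with $\sum l_i\le1\le\sum u_i$. Applied to worlds $w_i$, it yields the set of all $\sum q_iP_i$ with $P_i\in w_i$, $q_i\in[l_i,u_i]$ and $\sum q_i=1$. An *affine-tree* is a rooted tree of such stars whose leaves are states or worlds $\mathbf{CH}(B)$ with $B\subseteq\Omega$. It represents a compact convex world, called an *affine-world* [11], and we identify the two.

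A tree is *standard* if all its leaves are states. We standardize a leaf $\mathbf{CH}(B)$ by making it a star with $|B|$ branches $[0,1]$. The *size* $\mathcal L(T)$ is the number of leaves after standardization.

For fixed $f$, call $h_z(f)$ the *value* of the node $z$. If the children of $z$ have values $v_i$, then $z$ has value
$$G(v)=\max\Big\{\sum_i q_iv_i:\ l_i\le q_i\le u_i,\ \sum_i q_i=1\Big\}.$$

**Definition 1 (Capped Trees)** *A capped star is given by a cap $U\ge1$ and a probability vector $\mu$. Its intervals are $[0,\min(1,U\mu_i)]$. A capped tree is an affine-tree made of capped stars. Its mass $Z$ is 1 at a leaf, and $Z=\sum_iU\mu_iZ_i$ at a star whose subtrees have masses $Z_i$.*

A star with cap 1 is an ordinary mixture. A star with $j$ children, cap $j$ and uniform $\mu$ forms a convex hull. Every mass is at least 1.

**Definition 2 (Sampled Trees)** *Fix an integer $b\ge2$ and a number $\eta$ with $1/\eta$ a positive integer. Put $m=\lceil48\eta^{-2}\ln(16b/\eta^2)\rceil$. For a capped tree $R$ with caps at most $b$, define a random tree $\hat R$ as follows.*

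*If $R$ is a leaf, then $\hat R=R$. If its root is $(U,\mu)$ with subtrees $R_i$, draw $M=\lceil mU\rceil$ independent indices from $\mu$. For each index $i$ drawn, attach an independent copy of $\hat R_i$ by a branch $[0,U/M]$. Add a* safety branch *$[0,\eta]$ to the leaf $\mathbf{CH}(\Omega)$.*

*Given an integer $M_0$, the tree $R^*$ consists of $M_0$ independent copies of $\hat R$ on branches $[0,1/M_0]$, together with a safety branch.*

### 2.2 LEMMAS

**Lemma 1 (Star Lemma)** *Let $\varphi_i(t)=\max(l_it,u_it)$.*

*(a) $G$ is monotone, and adding a constant to all $v_i$ adds that constant to $G$. A maximizing $q$ can be chosen from the order of the $v_i$ alone.*

*(b) $G(v)\le\tau+\sum_i\varphi_i(v_i-\tau)$ for every real $\tau$, with equality when $\tau$ is a suitable one of the $v_i$.*

*(c) If all $l_i=0$ and all $v_i\in[0,1]$, then $G(v)=\int_0^1\min\big(1,\sum_{i:v_i>t}u_i\big)\,dt$.*

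*Proof:* Every feasible $q$ satisfies $\sum q_iv_i=\tau+\sum q_i(v_i-\tau)$, which gives the inequality in (b). Now start from $q=l$ and raise the $q_i$ to their upper bounds, in decreasing order of $v_i$, until their sum is 1. For some $\tau$ among the $v_i$, the result has $q_i=u_i$ whenever $v_i>\tau$, and $q_i=l_i$ whenever $v_i<\tau$. It therefore attains equality in (b) and is optimal. Part (a) follows from this and the definition of $G$. In case (c), this $q$ gives the set $\{i:v_i>t\}$ the weight shown in the integrand. □

We use the Vapnik–Chervonenkis inequality in the following form [6, Theorem 12.5]. Suppose a class of events cuts out at most $\Pi$ subsets from any $M$ points. Then, except with probability $8\Pi e^{-Ma^2/32}$, the frequencies of all these events in $M$ independent draws are within $a$ of their probabilities.

**Lemma 2 (Sampling Lemma)** *Let $R$ be a capped tree of depth less than $\Delta$, with caps at most $b$, and let $0<\delta\le1/2$. Take $M_0=\lceil c_0\eta^{-2}N\Delta^2\log(Nmb/\delta)\rceil$ for a sufficiently large constant $c_0$. With probability at least $1-\delta$,*
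$$R^*\supseteq R\quad\text{and}\quad\operatorname{dist}(R^*,R)\le2\eta\Delta .$$
*Moreover, $\mathbb E\,\mathcal L(R^*)\le NM_0(3m)^\Delta Z(R)$.*

*Proof:* After adding a constant, we need only consider functions $f:\Omega\to[0,1]$ with maximum 1. Put $\beta=\eta/(2b)$.

*One utility function.* Fix $f$. We show by induction on $j$ that if $R$ has depth at most $j$, then
$$\Pr\big[\,h_R(f)\le h_{\hat R}(f)\le h_R(f)+2\eta j\,\big]\ge1-\beta. \tag{1}$$
This is clear for a leaf. Otherwise let the root be $(U,\mu)$, and put $\psi(x)=\min(1,Ux)$ and $e=2\eta(j-1)$. Define three functions of $t$:

- $p(t)=\mu\{i:h_{R_i}(f)>t\}$;
- $p'(t)$ is the probability that one sampled child has value greater than $t$;
- $\hat p(t)$ is the fraction of the $M$ sampled children with value greater than $t$.

The safety leaf has value 1, so Lemma 1(c) gives
$$h_R(f)=\int_0^1\psi(p(t))\,dt,\qquad h_{\hat R}(f)=\int_0^1\min\big(1,\eta+U\hat p(t)\big)\,dt .$$
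By the induction hypothesis, $p(t)-\beta\le p'(t)\le p(t-e)+\beta$. Suppose that
$$|\psi(\hat p(t))-\psi(p'(t))|\le\eta/2\quad\text{for all }t. \tag{2}$$
Since $U\beta\le\eta/2$, we get $\psi(p(t))-\eta\le\psi(\hat p(t))\le\psi(p(t-e))+\eta$. Hence
$$\psi(p(t))\le\min\big(1,\eta+U\hat p(t)\big)\le\psi(p(t-e))+2\eta .$$
Integrating gives the event in (1).

It remains to show that (2) fails with probability at most $\beta$. By the quantile transformation we may write $\hat p(t)=\hat F(p'(t))$, where $\hat F$ is the empirical distribution function of $M$ uniform variables on $[0,1]$. Put $\theta=\eta/4$ and consider the points $x=a\theta/U$ for $a=1,\dots,1/\theta$. At each of them, $M\hat F(x)$ is binomial with mean at most $M/U$. Since $M/U\ge m$, Chernoff's bound gives
$$\Pr\big[\,|U\hat F(x)-Ux|>\theta\,\big]\le2e^{-\theta^2m/3}.$$
These probabilities sum to at most $(8/\eta)e^{-\eta^2m/48}\le\beta$. If none of these events occurs, monotonicity gives $|\psi(\hat F(x))-\psi(x)|\le2\theta$ on all of $[0,1]$. This implies (2).

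*All utility functions.* The root of $R^*$ is a sampled star with $U=1$, $M=M_0$ and the single original child $R$. By the computation above, it suffices that (2) hold there for all $f$ simultaneously. We apply the Vapnik–Chervonenkis inequality to the events $\{h_{\hat R}(f)>t\}$, indexed by $(f,t)\in\mathbb R^{N+1}$.

A standardized outcome of $\hat R$ has depth at most $\Delta$ and at most $S=(N+1)(2mb)^\Delta$ nodes. Fix $M_0$ outcomes. We partition $\mathbb R^{N+1}$ in stages, so that on each class of stage $j$ every node of height at most $j$ has a value linear in $f$. Stage 0 has one class. Within a class of stage $j$, at most $(M_0S)^2$ strict linear comparisons determine the order of the children of every node of height $j+1$. By Lemma 1(a), they determine a linear form for each such node. A last stage compares the roots with $t$.

By Sauer's lemma, $a$ strict homogeneous inequalities on $\mathbb R^{N+1}$ have at most $(a+1)^{N+1}$ patterns of truth values. So we may take
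$$\Pi=(M_0S+1)^{2(N+1)(\Delta+1)}.$$
Since $\log S=O(\Delta\log(Nmb))$ and $m\ge1/\eta$, our choice of $M_0$ makes $8\Pi e^{-M_0\eta^2/128}\le\delta$.

*Size.* For depth at most $j$, the expected number of leaves of $\hat R$ before standardization is at most $(3m)^jZ(R)$. Indeed, $M\le2mU$, so by induction it is at most
$$1+2m\sum_iU\mu_i(3m)^{j-1}Z(R_i)\le(3m)^jZ(R).$$
Passing to $R^*$ costs a factor of at most $3mM_0$, and standardization costs a factor of at most $N$. □

## 3 ACTION MODEL

### 3.1 ACTIONS AND PLANS

We use the model of [11]. An *action* $\Lambda$ has at most $n$ branches $\langle C_i,[l_i,u_i],E_i\rangle$. Branch $i$ *applies* at the states in $C_i\subseteq\Omega$. Its effect $E_i$ maps each state to a nonempty set of at most $k$ states.

An *instantiation* chooses numbers $p_i\in[l_i,u_i]$ and states $e_i(s)\in E_i(s)$, such that the applicable $p_i$ sum to 1 at every state. It moves from $s$ to $e_i(s)$ with probability $p_i$. We assume that every action has an instantiation. For a plan $\pi=(\Lambda_1,\dots,\Lambda_H)$, the world $\pi(w)$ consists of the final distributions obtained from a member of $w$ by instantiating each action.

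PR2 replaces each leaf $s$ of a standard tree by a star. This star has a branch $[l_i,u_i]$ to $\mathbf{CH}(E_i(s))$ for each applicable $i$. Doing this for each action in turn gives $T_2(\pi,w)$. Thus $h_{T_2(\pi,w)}(f)=h_w(f_0)$, where $f_H=f$ and
$$f_{t-1}(s)=G\Big(\big(\max_{s'\in E_i(s)}f_t(s')\big)_{i:\,s\in C_i}\Big), \tag{3}$$
with the branches taken from $\Lambda_t$.

The recursion (3) dominates every instantiation, so $T_2(\pi,w)\supseteq\pi(w)$. If all intervals are points, or all conditions are single states, the maximizers in (3) form an instantiation. In these cases $T_2(\pi,w)=\mathbf{CH}(\pi(w))$.

PR3 works with leaves $\mathbf{CH}(B)$ and gives each of them one child $\mathbf{CH}(E_i(B\cap C_i))$ per branch. Its error can be close to 1.

**Example 1.** Let a first action move to any of $s_1,\dots,s_n$, where $n\ge2$. Let a second have $n$ branches of probability $1/n$, where branch $i$ sends $s_i$ to a goal and every other state to failure. Then $T_2$ gives the goal probability exactly $1/n$, whereas $T_3$ allows every probability in $[0,1]$.

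### 3.2 MEASURES OF IMPRECISION

**Definition 3 (Upper Mass and Deficit)** *The upper mass and the deficit of an action are*
$$\kappa(\Lambda)=\max_s\sum_{i:\,s\in C_i}u_i\,|E_i(s)|,\qquad \zeta(\Lambda)=\max_s\Big(1-\sum_{i:\,s\in C_i,\ |E_i(s)|=1}l_i\Big).$$
*For a plan, put $K=\prod_t\kappa(\Lambda_t)$ and $J=\sum_t\zeta(\Lambda_t)$.*

An ordinary stochastic action has $\kappa=1$ and $\zeta=0$, however many branches it has. An action with point probabilities has $\kappa\le k$. If $k=1$ and the widths of the applicable intervals sum to at most $\omega$ at each state, then $\kappa\le1+\omega$ and $\zeta\le\omega$.

## 4 PLANS ON AFFINE-WORLDS

Fix $0<\varepsilon\le1/2$, and put
$$D=\min\big(H,\ \lceil2J+\log(1/\varepsilon)\rceil\big),\qquad b=\max(n,k,2).$$

**Lemma 3 (Shortening Lemma)** *For every state $s$ there is a capped tree $R_s$ of depth at most $3D+1$, with caps at most $b$ and mass at most $K$, such that*
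$$R_s\supseteq T_2(\pi,s)\quad\text{and}\quad\operatorname{dist}(R_s,T_2(\pi,s))\le\varepsilon/2 .$$

*Proof:* We first rewrite $T_2(\pi,s)$ as a capped tree with root $(0,s)$. A node $(H,s')$ is the leaf $s'$. For $t<H$, a *chance node* $(t,s')$ has cap 1 and is built from the branches of $\Lambda_{t+1}$ that apply at $s'$.

For each such branch define a subtree $B_i$. If $E_i(s')=\{s''\}$, it is the tree at $(t+1,s'')$. Otherwise it is a *hull node*, which forms the convex hull of the trees at $(t+1,s'')$ for $s''\in E_i(s')$.

Let $\lambda=\sum l_i$. The chance node leads to $B_i$ with probability $l_i$. If $\lambda<1$, it leads with probability $1-\lambda$ to a *slack node*. The slack node has copies of the $B_i$ on branches $[0,a_i]$, where
$$a_i=\min\big(1,(u_i-l_i)/(1-\lambda)\big).$$
It is a capped star with cap $\sum a_i\in[1,n]$.

The feasible weights of the original star are exactly the vectors $l+(1-\lambda)q'$ with $q'$ feasible for the slack node. So the new tree satisfies (3) and represents $T_2(\pi,s)$. Since $l_i+(1-\lambda)a_i\le u_i$, action $\Lambda_t$ multiplies the bound on the mass by at most $\kappa(\Lambda_t)$. The mass is therefore at most $K$.

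Call a branch from a chance node to a hull node or a slack node an *imprecise step*. At $(t,s')$ these branches have total probability at most $\zeta(\Lambda_{t+1})$. On every path, replace the subtree below the $(D+1)$st imprecise step by the leaf $\mathbf{CH}(\Omega)$. This can only enlarge the world, and it does not increase the mass. If $D=H$, nothing changes.

Otherwise fix $f:\Omega\to[0,1]$. We claim that the value of a node $(t,s')$ at which $j\ge0$ more imprecise steps are allowed increases by at most
$$e(t,j)=2^{-j-1}\prod_{t'>t}\big(1+\zeta(\Lambda_{t'})\big).$$
This holds for $t=H$. For $t<H$, let $\zeta'$ be the probability of an imprecise step at the node. By backward induction and Lemma 1(a), the increase is at most
$$(1-\zeta')\,e(t+1,j)+\zeta'\,e(t+1,j-1)=(1+\zeta')\,e(t+1,j)\le e(t,j).$$
The case $j=0$ is included because $e(t+1,-1)\ge1$. At the root the increase is at most $2^{-D-1}\exp(J)\le\varepsilon/2$.

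Finally, merge each maximal connected set of chance nodes into one star of cap 1, multiplying probabilities along paths. The world and the mass are unchanged. A path now meets at most $D+1$ chance nodes and at most $2D$ hull or slack nodes. □

**Projection Rule 4 (PR4)** *Given $\pi$, a standard tree $T(w)$, and $\varepsilon,\delta\in(0,1/2]$, put $\Delta=3D+2$ and $\eta=1/\lceil4\Delta/\varepsilon\rceil$. For each state $s$, draw $R_s^*$ as in Lemma 2, with failure probability $\delta/N$. Replace every leaf $s$ of $T(w)$ by $R_s^*$. The result is $T_4(\pi,w)$.*

The rule can be run from the root down, without building $T_2$ or $R_s$. To draw a child of a merged chance node, one simulates the plan until its next imprecise step.

**Theorem 1 (The Correctness and Precision Theorem)** *For every plan $\pi$ and affine-world $w$, the tree $T_4(\pi,w)$ represents an affine-world. With probability at least $1-\delta$,*
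$$T_4(\pi,w)\supseteq T_2(\pi,w)\supseteq\pi(w)\quad\text{and}\quad\operatorname{dist}\big(T_4(\pi,w),T_2(\pi,w)\big)\le\varepsilon .$$
*Its expected size is at most*
$$\mathcal L(T(w))\cdot N^2\log(N/\delta)\cdot K\cdot\Big(\frac{D\log(2nk)}{\varepsilon}\Big)^{O(D)}. \tag{4}$$
*In particular, there always exists a correct tree of precision $\varepsilon$ whose size obeys (4) with $\delta=1/4$.*

*Proof:* By Lemmas 2 and 3 and a union bound, with probability at least $1-\delta$ every $R_s^*$ contains $T_2(\pi,s)$ and lies within $\varepsilon/2+2\eta\Delta\le\varepsilon$ of it. Lemma 1(a) carries both properties up through $T(w)$.

Put $\xi=D\log(2nk)/\varepsilon\ge2$. Then $m\le\xi^{O(1)}$ and $M_0\le N\log(N/\delta)\,\xi^{O(1)}$, so the size bound of Lemma 2 gives (4). For the last statement, Markov's inequality shows that the size is at most twice its expectation with probability at least $1/2$. □

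In the next two examples, $w$ is a single state and $\delta$ is constant.

**Example 2.** Suppose all probabilities are points. Then $T_2=\mathbf{CH}(\pi(w))$, so the precision is relative to the true projection. The size is at most
$$N^2\log(2N)\,\big(k\cdot\mathrm{poly}(H,\log nk,1/\varepsilon)\big)^H .$$
For $n=k$ and $\log(H/\varepsilon)=o(\log k)$, the growth per action is $k^{1+o(1)}$, compared with $k^2$ for PR2. When $n$ is much larger than $k$, PR4 also grows more slowly than PR3.

**Example 3.** Suppose $k=1$ and the intervals have total width at most $\omega$ at each state. Then $K\le e^{\omega H}$ and $D=O(\omega H+\log(1/\varepsilon))$. If $\omega=O(1/H)$, the size is at most
$$N^2\log(2N)\,\big(\log(2n)/\varepsilon\big)^{O(\log(1/\varepsilon))},$$
whatever the length of the plan. PR2 and PR3 can both produce $n^H$ leaves here.

## 5 THE COST OF PRECISION

We now show that the factor $K$ in (4) is necessary. The lower bound applies to all affine-trees, including those that fail to contain the true projection.

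### 5.1 A HARD PLAN

Fix integers $H,k\ge2$ and a number $0<\varepsilon\le1/64$. Put
$$d=16H,\qquad p=\frac1{4H},\qquad \ell=\lceil64\varepsilon H\rceil\le H,\qquad W=4H(3dH)^5 .$$

**Lemma 4 (Sparse Graph Lemma)** *There is a directed multigraph with layers $V_0=\{o\},V_1,\dots,V_H$, where $|V_i|=W$ for $i\ge1$, with the following properties. Each vertex outside $V_H$ has $d$ numbered edges into the next layer. For $1\le i<H$ and $B\subseteq V_{i+1}$ with $|B|\le H$, at most $|B|/3$ vertices of $V_i$ have five or more edges into $B$.*

*Proof:* Choose the heads of the edges independently and uniformly. If the second property fails for $B$, put $t=\lfloor|B|/3\rfloor+1\le H$. Then some $t$ vertices of one layer each have five edges into a common set of $3t$ vertices. The probability of this is at most
$$H\sum_{t\ge1}W^{4t}(3dH/W)^{5t}=H\sum_{t\ge1}(4H)^{-t}<1 .\qquad\square$$

Fix such a graph. Put $V=V_1\cup\dots\cup V_H$ and $\nu=|V|=H^{O(1)}$.

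**The action.** A state consists of a walk with at most $\ell$ edges, a *pointer* in $[k]$ for each vertex of the walk other than $o$, and a flag, *running* or *stopped*. Hence
$$N\le4(\nu+1)d^\ell k^{\ell+1}\le(H^{O(1)}k)^{\ell+1}.$$
The initial state $s_0$ is the running walk consisting of $o$ alone.

The action $\Lambda$ has $d+1$ branches, each with condition $\Omega$. On a running state that does not end in $V_H$, they act as follows.

- Branch 0 has probability $p$ and sets the flag to stopped.
- Branch $j\in[d]$ has probability $(1-p)/d$. It appends the $j$th edge out of the last vertex, with any of the $k$ pointers for the new vertex. If the walk now has $\ell+1$ edges, its first vertex and edge are deleted.

On all other states, every branch is the identity. Let $\pi$ consist of $H$ copies of $\Lambda$, and put $w^*=T_2(\pi,s_0)=\mathbf{CH}(\pi(s_0))$.

**The utilities.** A *label* is either the symbol $\top$ or a subset of $[d]$ with at most four elements. Let $\mathcal A$ be the set of labels, and put $\sigma=|\mathcal A|=H^{O(1)}$. The vertex $o$ always has the label $\emptyset$. A partial labeling of the vertices can have two kinds of *fault*:

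- a vertex of $V_H$ whose label is a set;
- the $j$th edge out of $v$, if the label of $v$ is a set not containing $j$ and the head of the edge has label $\top$.

For $x\in[k]^V$, let $f_x(s)=1$ if every vertex $v\ne o$ of $s$ has pointer $x_v$, and let $f_x(s)=0$ otherwise.

A *table* $y\in\mathcal A^{V\times[k]}$ gives the label $y(v,\alpha)$ to a vertex $v$ with pointer $\alpha$. Let $g_y(s)=0$ if the walk $s$, labeled in this way, contains a fault, and let $g_y(s)=1$ otherwise.

**Lemma 5 (Gap Lemma)** *For all $x$ and $y$, we have $h_{w^*}(f_x)=1$ and $h_{w^*}(g_y)\le1-\ell/(16H)$.*

*Proof:* For the first statement, always choose the pointers given by $x$.

For the second, fix any instantiation. Until the first fault appears, call a step *unlucky* if it stops, or if it follows an edge listed in the label of the current vertex. As long as there has been no fault and no unlucky step, the current label is a set. The next step is then unlucky with probability at most $p+4/d=1/(2H)$. So with probability at least $1/2$ no unlucky step occurs. In that case a fault appears by time $H$, since the walk either meets $\top$ or reaches $V_H$ with a set label.

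A fault that appears at time $t$ remains in the state through time $t+\ell-1$. It is in the final state if $t+\ell-1\ge H$, or if one of the next $\ell$ actions stops. Given the past, this has probability at least $1-(1-p)^\ell\ge\ell p/2=\ell/(8H)$. □

Put $\gamma=1/(32H)$. Since $\varepsilon\le\ell/(64H)$, every tree $T$ with $\operatorname{dist}(T,w^*)\le\varepsilon$ satisfies
$$h_T(f_x)\ge h_T(g_y)+\gamma\qquad\text{for all }x,y. \tag{5}$$
We shall use a small tree satisfying (5) to force a fault after inspecting fewer than $H$ vertices.

### 5.2 LEMMAS

The first lemma says that no procedure can force a fault so quickly.

**Lemma 6 (Adversary Lemma)** *Any $H-1$ distinct vertices of $V$, presented one at a time, can be labeled on arrival without creating a fault.*

*Proof:* For $S\subseteq V$, let $\operatorname{cl}(S)$ be the smallest superset of $S$ that contains every vertex of $V$ having five or more edges into it. Suppose $|S|\le H$. Lemma 4 and backward induction on $i$ give
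$$|\operatorname{cl}(S)\cap V_i|\le|S\cap V_i|+\tfrac13|\operatorname{cl}(S)\cap V_{i+1}| ,$$
and show that $|\operatorname{cl}(S)\cap V_i|\le|S\cap(V_i\cup\dots\cup V_H)|\le H$. Summing over $i$ gives $|\operatorname{cl}(S)|\le3|S|/2$.

The adversary keeps the set $S$ of vertices labeled $\top$, its closure $C=\operatorname{cl}(S)$, and an integer $a$, initially 1. When $v\in V_j$ arrives, let
$$A_i=(\operatorname{cl}(S\cup\{v\})\setminus C)\cap V_i .$$
If $A_1,\dots,A_a$ are all empty, label $v$ with $\top$. Otherwise $v\notin C$, so $v$ has at most four edges into $C$. Label $v$ with the set of their numbers, and replace $a$ by $\max(a,j+1)$.

The set $C$ never changes in layers $1,\dots,a$. Hence $C\cap V_1$ stays empty, and once $v\in V_j$ has a set label, $C\cap V_{j+1}$ is final. All vertices labeled $\top$ lie in $C$, so no edge is ever a fault. It remains to show that $a\le H$ at the end, since then no vertex of $V_H$ has a set label.

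Consider a step that assigns a set label. If $j\le a$, it raises $a$ by at most 1. Suppose $j>a$. Every vertex of $\bigcup_iA_i$ other than $v$ has an edge into $\bigcup_iA_i$. So $A_j=\{v\}$, and $A_a,\dots,A_j$ are all nonempty. For $a\le i<j$, Lemma 4 gives
$$3|A_i|\le|C\cap V_{i+1}|+|A_{i+1}| .$$
Summing these inequalities and using $|A_j|\le|A_a|$, we obtain
$$2(j-a)\le2\sum_{i=a}^{j-1}|A_i|\le|C\cap(V_{a+1}\cup\dots\cup V_j)| .$$
This step raises $a$ by $1+(j-a)$. Different steps involve disjoint ranges of layers, and $C$ only grows. So at the end
$$a\le1+(H-1-|S|)+|C|/2\le H .\qquad\square$$

The next lemma permits binary search in an affine-tree, although its stars may have many branches.

**Lemma 7 (Comparison Lemma)** *Let $T$ be a standard tree with $L$ leaves, and let $0<\gamma\le1$. There is a binary tree $T'$ with the same leaves, and a predicate $\Phi_e(f,g)$ on $f,g\in[0,1]^\Omega$ for each node $e$ of $T'$, such that:*

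*(i) if $h_T(f)\ge h_T(g)+\gamma$, the predicate holds at the root;*

*(ii) if it holds at an inner node, it holds at one of that node's children;*

*(iii) if it holds at a leaf $s$, then $f(s)>g(s)$;*

*(iv) for each $e$, the functions $g$ fall into at most $(13L^2/\gamma)^2$ classes such that $\Phi_e(f,g)$ depends only on $f$ and the class of $g$.*

*Proof:* Contract the stars with a single branch, so that $T$ has fewer than $2L$ nodes. Put $\theta=\gamma/(2L)$, and let $\lceil\cdot\rceil_\theta$ denote rounding up to a multiple of $\theta$.

We define numbers $\hat g_z$ from the leaves up. At a leaf with state $s$, put $\hat g_z=\lceil g(s)\rceil_\theta$. At a star $z$ with children $z_i$, choose $\tau_z$ among the $\hat g_{z_i}$ so that equality holds in Lemma 1(b) for the values $\hat g_{z_i}$. Put
$$c_i=\lceil\varphi_i(\hat g_{z_i}-\tau_z)\rceil_\theta,\qquad \hat g_z=\tau_z+\sum_ic_i .$$
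Rounding adds at most $\theta$ per branch. By induction and Lemma 1(a), $\hat g_z$ is nonnegative and exceeds $h_z(g)$ by at most $\theta$ times the number of nodes in the subtree of $z$. Thus $0\le\hat g_z<h_z(g)+\gamma\le2$.

At a node $z$ of $T$, let $\Phi_z$ be the statement $h_z(f)>\hat g_z$. This gives (i) and (iii).

Form $T'$ by replacing each star $z$ with any binary tree on its children. A new node corresponds to a set $I$ of those children. Its predicate is
$$\sum_{i\in I}\varphi_i\big(h_{z_i}(f)-\tau_z\big)>\sum_{i\in I}c_i . \tag{6}$$
By Lemma 1(b), $\Phi_z$ implies (6) for the set of all children. If (6) holds for a disjoint union, it holds for one of the parts. For $I=\{i\}$, it implies $\Phi_{z_i}$ because $\varphi_i$ is nondecreasing. This proves (ii).

Each predicate depends on $g$ only through at most two multiples of $\theta$ in $[-3L,3L]$. This proves (iv). □

For $F\subseteq V$, call a nonempty set $X\subseteq[k]^F$ *$r$-spread* if, for all $I\subseteq F$ and $\alpha\in[k]^I$, at most a fraction $r^{-|I|}$ of its members satisfy $x_I=\alpha$. A subset containing at least a fraction $\rho$ of an $r$-spread set is $\rho r$-spread. For a table $y$ and $\alpha\in[k]^I$, write $y(\alpha)=(y(v,\alpha_v))_{v\in I}$.

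The last lemma is a version of the full range lemma of Lovett et al. [16]. We use Janson's inequality [13, Theorem 2.14]. Choose the elements of a finite set independently at random, and let $\bar\mu$ be the expected number of members of a given family of subsets that are wholly chosen. Let $\Gamma$ be the expected number of ordered pairs of intersecting members, equal pairs included, that are both wholly chosen. Then the probability that no member is wholly chosen is at most $\exp(-\bar\mu^2/(2\Gamma))$.

**Lemma 8 (Spread Lemma)** *Let $F\ne\emptyset$, and let $X\subseteq[k]^F$ be $r$-spread with $r\ge\nu\sigma$. Choose any $z_x\in\mathcal A^F$ for each $x\in X$. The fraction of tables $y$ such that $y(x)\ne z_x$ for all $x\in X$ is at most $\exp(-r/(4\nu\sigma))$.*

*Proof:* Fix a cell $(v,\alpha)$ of the table, and change $z_x(v)$ to $\top$ for every $x$ with $x_v=\alpha$. This does not decrease the fraction in question. To see this, condition on all other cells. If some $x$ that does not use this cell has $y(x)=z_x$, the conditional fraction is 0 before and after. Otherwise the cell must avoid the labels demanded by those $x$ that match everywhere else, and the change cannot increase the number of such labels.

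Repeating this for every cell, we may assume that all $z_x$ are identically $\top$. Apply Janson's inequality to the sets $\{(v,x_v):v\in F\}$, where a cell is chosen if its label is $\top$. Two independent uniform members of $X$ agree on $I$ with probability at most $r^{-|I|}$. Hence
$$\frac{\Gamma}{\bar\mu^2}\le\sum_{\emptyset\ne I\subseteq F}(\sigma/r)^{|I|}\le e^{\nu\sigma/r}-1\le\frac{2\nu\sigma}{r}.\qquad\square$$

### 5.3 THE LOWER BOUND

**Theorem 2 (The Size Theorem)** *There is a constant $c$ with the following property. For all $H,k\ge2$ and $0<\varepsilon\le1/64$, there are a state space with $N\le(H^ck)^{2+64\varepsilon H}$, a state $s_0$, and a plan $\pi$ of $H$ actions with $16H+1$ branches, point probabilities and effects of size at most $k$, such that every affine-tree $T$ within distance $\varepsilon$ of $\mathbf{CH}(\pi(s_0))$ has*
$$\mathcal L(T)\ge\Big(\frac{k}{(H\log k)^c}\Big)^H .$$

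*Proof:* Take the plan of Section 5.1. Standardize $T$ and put $L=\mathcal L(T)$. We may assume $L\le k^H$. Apply Lemma 7, and write $\Phi_e(x,y)$ for $\Phi_e(f_x,g_y)$. Put
$$Q=\lceil2H\log k\rceil,\qquad \Pi=(13L^2/\gamma)^2,\qquad \rho=\Pi^{-Q}(4\nu k\sigma)^{-H},\qquad r=24Q\nu\sigma\ln(2/\rho).$$
Then $\ln(2/\rho)=O(H^2\log^2k)$, so $r\le(H\log k)^{O(1)}$. It suffices to prove $L\ge\frac12(k/r)^H$, and for this we may assume $k\ge r$.

We run a process in rounds. It maintains the following objects.

- A set of *fixed* vertices, each with a pointer and with a label supplied by the adversary of Lemma 6. The other vertices of $V$ form the set $F$.
- An $r$-spread set $X\subseteq[k]^F$. Its members are extended to $V$ by the fixed pointers.
- A nonempty set $Y$ of tables, each of which gives every fixed vertex, with its pointer, the adversary's label.
- A current node $e$ of $T'$ and a set of *refuted* nodes. Throughout $X\times Y$, the predicate holds at $e$ and fails at every refuted node.

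A leaf is *live* if it lies in the subtree of $e$ and not in the subtree of any refuted node. The process will always keep at least one live leaf, so $e$ is not below a refuted node. By Lemma 7(ii), every pair in $X\times Y$ then satisfies the predicate of some live leaf.

Initially nothing is fixed or refuted, $X$ and $Y$ are as large as possible, and $e$ is the root. The conditions hold by (5) and $k\ge r$. While at least two leaves are live, we perform the following three steps.

*Step 1: Split.* Choose a node $e'$ whose subtree contains between one third and two thirds of the live leaves. One is found by descending from $e$, always to the child with more live leaves. Restrict $Y$ to its largest class under Lemma 7(iv), so that $\Phi_{e'}$ depends only on $x$.

Compare the fraction of $X$ that satisfies $\Phi_{e'}$ with the fraction of live leaves under $e'$. If the first is at least the second, keep that part of $X$ and make $e'$ current. Otherwise keep the rest of $X$ and refute $e'$.

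In either case, $X$ shrinks by no larger a factor than the number of live leaves does. This factor is at most 3, so $X$ is now $(r/3)$-spread. The number of live leaves drops to at most two thirds of its previous value. Since $(3/2)^Q\ge k^H$, there are at most $Q$ rounds.

*Step 2: Prune.* Consider triples $(I,\alpha,z)$ with $\emptyset\ne I\subseteq F$, $\alpha\in[k]^I$ and $z\in\mathcal A^I$. Call a triple *rare* if less than a fraction $(4\nu k\sigma)^{-|I|}$ of $Y$ has $y(\alpha)=z$. Delete from $X$ every $x$ that extends the $\alpha$ of a rare triple. We show below that this removes at most a fraction $1/(2Q)$ of $X$.

*Step 3: Fix.* Choose an inclusion-maximal $I\subseteq F$, possibly empty, for which some $\alpha$ is shared by at least a fraction $r^{-|I|}$ of $X$. Keep only the $x$ with $x_I=\alpha$, and fix the vertices of $I$ with these pointers. By maximality, $X$ is $r$-spread on the remaining vertices.

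If at least $H$ vertices are now fixed, halt. Otherwise present the vertices of $I$ to the adversary, obtain labels $z$, and restrict $Y$ to the tables with $y(\alpha)=z$. The triple $(I,\alpha,z)$ is not rare, because a member of $X$ extending $\alpha$ survived Step 2. So $Y$ shrinks by a factor of at most $(4\nu k\sigma)^{|I|}$.

*The claim in Step 2.* Whenever Step 2 is reached, $Y$ has lost a factor of at most $\Pi$ per round and at most $4\nu k\sigma$ per fixed vertex. So it contains at least a fraction $\rho$ of all tables. There are at most $(\nu k\sigma)^i$ triples with $|I|=i$. Hence at most a fraction $\sum_{i\ge1}4^{-i}=1/3$ of $Y$ matches a rare triple.

Suppose more than a fraction $1/(2Q)$ of $X$ is deleted. The deleted set is then $(r/(6Q))$-spread. For each deleted $x$, take a rare triple responsible for its deletion, and extend its $z$ arbitrarily to $z_x\in\mathcal A^F$. At least a fraction $2\rho/3$ of all tables satisfy $y(x)\ne z_x$ for every deleted $x$. But Lemma 8 bounds this fraction by
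$$\exp\big(-r/(24Q\nu\sigma)\big)=\rho/2,$$
a contradiction.

*The end of the process.* Suppose it ends with one live leaf $s$ and fewer than $H$ fixed vertices. By Lemma 7(iii), $f_x(s)=1$ and $g_y(s)=0$ throughout $X\times Y$. All members of $X$ therefore agree with the pointers of $s$. Since $X$ is $r$-spread and $r>1$, every vertex of $s$ other than $o$ is fixed. The labels of $s$ under any $y\in Y$ are thus the adversary's labels, and they contain a fault. This contradicts Lemma 6.

So the process halts with at least $H$ fixed vertices. Consider the density $|X|/k^{|F|}$, which is initially 1. The splitting steps together divide it by at most $L$. The pruning steps multiply it by at least $(1-1/(2Q))^Q\ge1/2$. Each fixing step multiplies it by at least $(k/r)^{|I|}$. A density cannot exceed 1, so
$$1\ge\frac{1}{2L}\Big(\frac kr\Big)^H .\qquad\square$$

**Corollary 1** *Let $H\to\infty$ with $\log H=o(\log k)$, and let $\varepsilon=1/(64H)$. Consider plans of $H$ actions with point probabilities, effects of size at most $k$ and at most $n$ branches, where $16H+1\le n\le k^{O(1)}$. Let them start from a single state among at most $k^4$ states. The worst-case size of a smallest correct affine-tree of precision $\varepsilon$ is $k^{(1+o(1))H}$, and PR4 attains this bound.*

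*Proof:* Combine Example 2 with Theorem 2. □

In particular, $K$ cannot be replaced in (4) by $K^{1-a}$ for any $a>0$, even if $N^2$ is replaced by a larger fixed polynomial. For fixed $\varepsilon$, Theorem 2 has $N=k^{O(1+\varepsilon H)}$ in the same range of $k$, so the exponents of the two bounds agree up to a factor $1+O(\varepsilon)+o(1)$. The exponential cost also persists for the simplest actions.

**Corollary 2** *For infinitely many $H'$, there is a plan of $H'$ actions with $n=k=2$, on $H'^{\,O(1)}$ states, for which precision $1/(64H')$ requires size $2^{\Omega(H')}$.*

*Proof:* In Theorem 2, take $c$ to be an integer, $H$ a large power of two, $k=H^{4c}$ and $\varepsilon=1/(64H)$. The lower bound is then at least $k^{H/2}=2^{\Omega(H\log H)}$.

Simulate $\Lambda$ by one toss of a coin with bias $p$, then $\log d$ fair tosses, then $\log k$ binary choices. Polynomially many extra states record the bits produced so far. The new plan has length $H'=\Theta(H\log H)$ and the same final distributions. Put $f_x=0$ and $g_y=1$ on the extra states. The proof of Theorem 2 then applies unchanged. □

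## 6 RELATED WORK AND FUTURE RESEARCH

The closest earlier work is [11] and its continuation by Ha, Doan, Vu and Haddawy [10], which develops the geometry of the affine-operator. Recursions such as (3) are standard for bounded-parameter decision processes [8] and imprecise Markov chains [4]. They evaluate a given utility function in polynomial time, and sharing equal subtrees stores $T_2$ as a graph of polynomial size. Our theorems concern affine-*trees*. Theorem 2 shows that no restructuring of the tree can replace such sharing, even approximately.

The idea of sampling successors recursively is due to Kearns, Mansour and Ng [15]. Shazman et al. [19] extended it to robust decision processes. Pariente and Indelman [17] extended it to iterated conditional value-at-risk, which is what a capped star computes. These results estimate values for a given objective. Theorem 1 produces one set that contains the projection exactly and is precise for every objective. The safety branch gives the containment, and the Shortening Lemma replaces the horizon by $D$. We know of no earlier rule with these guarantees.

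The lower bound uses the viewpoint of Karchmer and Wigderson [14] and the simulation method of Raz and McKenzie [18]. The fixing step follows Göös, Pitassi and Watson [9], and the use of Lemma 8 follows Lovett et al. [16]. The closure in Lemma 6 is in the spirit of arguments from proof complexity [1]. Exponential separations between monotone circuits and monotone real formulas go back to Bonet et al. [2], and de Rezende et al. [5] prove lifting theorems with tight parameters for circuits. Those separations use conjunctions, and replacing a conjunction by an average can lose a constant factor of the gap at every level. The new ingredients here are a plan that keeps a gap of order $1/H$ or more using only averages and choices, and the treatment of interval stars in Lemma 7. Hertrich and Stargalla [12] prove exact lower bounds for circuits with maxima, sums and positive scalings, and ask about approximation. Theorem 2 is a bound of that kind for trees, though not for circuits.

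Three questions remain open. First, our bounds differ by a factor $(D\log(2nk)/\varepsilon)^{O(D)}$, apart from the polynomial in $N$. Because of this factor, PR2 can still be smaller when actions have few branches and are very imprecise. Second, for fixed $\varepsilon$, Theorem 2 uses a state space exponential in $\varepsilon H$. We do not know whether polynomially many states suffice for an exponential lower bound at fixed precision. Third, when one interval probability is shared by several states, $T_2$ can be strictly larger than $\mathbf{CH}(\pi(w))$. PR4 is then correct, but its precision is guaranteed only relative to $T_2$.
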